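\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Beyond Diagonal Dominance, Asynchronous Linear Iterations with Local Coefficients Are Slow or Amplify Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A network that solves a linear system $W\uu=\vv$ while the readings $\vv$ keep changing should forget its initial state quickly, and should not magnify the fluctuations of the readings. Hoch, Bickson and Dolev showed that when $W$ is diagonally dominant, the Jacobi iteration does both, asynchronously and over read/write registers.

We prove a converse for all linear iterations with locally determined coefficients. Fix $\theta>1$ and a small $c>0$. Consider the symmetric $n\times n$ matrices with at most five nonzero entries per row, absolute off-diagonal row sums at most $\theta$ times the diagonal, and eigenvalues in $[1,K]$, for a suitable constant $K=K(\theta,c)$. Let each node repeat a fixed linear update whose coefficients depend on one row of $W$. Memory, register size, helper nodes and the communication graph are unrestricted. If on all these matrices, for fluctuations of size $\delta$, the error after $t$ asynchronous rounds is at most $c_1(\delta+c_2^t\|\uu\|_\infty)$, then $\ln(nc_1)/(1-c_2)=\Omega(n^{1/6-c})$. Thus a constant rate forces noise amplification $\exp(\Omega(n^{1/6-c}))$. A synchronous network attains a constant rate with $c_1=\sqrt n$.

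For message passing with fixed but unknown latencies, we raise the exponent in the underlying lower bound on rounds from $1/6-c$ to $1-c$. A sequential algorithm nearly matches this bound.
\end{abstract}

\section{Introduction}

Calibrating sensors, ranking peers and locating devices all lead to a linear system $W\uu=\vv$ in which node $p_i$ holds row $i$ of $W$ and a reading $\vv_i$. In a deployed network the readings fluctuate and the nodes run at different speeds. Hoch, Bickson and Dolev~\cite{HBD} studied this situation in the read/write register model of self-stabilization~\cite{Dolev}. Suppose that $W$ is normalized and diagonally dominant, and that the readings stay within $\delta$ of $\vv$. They proved that after $t$ asynchronous rounds the Jacobi iteration has error at most $c_1\delta+c_2^tz$, where $z$ is the initial error. The constants $c_1$ and $c_2<1$ depend only on the margin of dominance.

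A synchronous network does not need dominance. There, Richardson's iteration handles every well-conditioned positive definite system at a constant rate, and amplifies noise by at most $\sqrt n$. The failure of one particular asynchronous iteration says little, because a designer can add damping, momentum, dual variables, block preconditioners, copies of the whole solution vector, or a coordinator. This leads to the question: ``Can some asynchronous linear iteration combine a constant rate with polynomial noise amplification on all sparse, well-conditioned systems?''

We show that the answer is no for time-invariant iterations in which the coefficients of each node depend on few rows of $W$. It remains no for positive definite systems that violate dominance only by a factor $\theta>1$, however close to $1$, and whose condition number is at most a sufficiently large constant. When each node sees one row, every guarantee of the above form satisfies
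\[
 \frac{\ln(nc_1)}{1-c_2}=\Omega\big(n^{1/6-c}\big).
\]
Here $c>0$ can be made as small as desired by raising the bound on the condition number. For each fixed $\theta<1$, the left side is $O(\log n)$ by~\cite{HBD}. So for these algorithms the worst case changes abruptly at $\theta=1$. Our main theorem also covers algorithms that only approximate the solution.

The obstruction comes from the combination of asynchrony and changing inputs that is considered in~\cite{HBD}. We will see that a single simple algorithm copes with either one alone.

The output of a linear algorithm is a sum over walks in the network. On our hard systems this sum stays small only through cancellation, and a scheduler that can feed different inputs to different walks destroys the cancellation. The difficulty is that a scheduler for registers is weak. It has no message queues, and it can hide only one value per node, between the node's reads and its writes. We show that this suffices, whatever feedback the algorithm uses.

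Earlier negative results that we know of concern a given iteration. Chazan and Miranker~\cite{CM} showed that $x:=Bx+b$ converges under all delay patterns exactly when the entrywise absolute value of $B$ has spectral radius below one; see also~\cite{BT,CFS} and the related notion of walk-summability~\cite{MJW}. Their criterion does not exclude a different iteration on more variables, and it allows stale values that a register cannot supply. Indeed, Mou, Liu and Morse~\cite{MLM} solve general systems asynchronously by keeping a full vector at each node. Fast convergence on positive definite systems is known under random update orders and bounded delays~\cite{ADG,CarsonMa}, and when steps are scaled by elapsed real time~\cite{CC}. Quantifying the ``price of asynchrony'' of iterative methods is posed as a problem in~\cite{Open}. We know of no earlier polynomial lower bound that covers all local linear iterations. Our hard systems adapt constructions from query complexity, which we credit in Sect.~\ref{sec:query}.

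Section~\ref{sec:model} sets up the model, and Sect.~\ref{sec:hard} builds the hard systems. The main theorem is proved in Sect.~\ref{sec:analysis}. Section~\ref{sec:upper} gives upper bounds, Sect.~\ref{sec:mp} treats message passing, and Sect.~\ref{sec:discussion} discusses the scope of the results.

\section{Model and Problem Definition}\label{sec:model}

We write $\Id$ for an identity matrix and $\log$ for the logarithm in base $2$.

\begin{definition}
The class $\WW(n,\theta,K)$ consists of the symmetric $n\times n$ matrices $W$ that have eigenvalues in $[1,K]$, have at most five nonzero entries in each row, and satisfy $\sum_{j\ne i}|W_{ij}|\le\theta W_{ii}$ for all $i$.
\end{definition}

For such $W$ and $\|\vv\|_\infty\le1$, the solution $\uu=W^{-1}\vv$ has $\|\uu\|_2\le\sqrt n$.

\begin{definition}
A {\bf linear algorithm with view $r\ge1$} for $\WW(n,\theta,K)$ has a finite set of nodes, consisting of $p_1,\dots,p_n$ and any number of helpers. Each node $p$ has a state $z_p\in\mathbb R^{d_p}$ and a set of at most $r$ row indices, its view. The nodes, dimensions and views do not depend on $W$. Node $p$ repeats the update
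\begin{equation}\label{eq:update}
 z_p:=B_{pp}z_p+\sum_{q\ne p}B_{pq}y_q+a_pI_p,
\end{equation}
where $y_q$ is the copy of $z_q$ that $p$ has read, and $I_p$ is its current scalar input. Helpers have $a_p=0$. The matrices $B_{pq}$ and the vector $a_p$ are arbitrary functions of the rows of $W$ in the view of $p$. The output $O_i$ is the first coordinate of $z_{p_i}$.
\end{definition}

These functions may differ from node to node and may depend on $n$, $\theta$ and $K$. A missing link is expressed by $B_{pq}=0$. A node that sends different linear messages to different neighbors can keep them as parts of its state.

Communication is as in~\cite{HBD}. Each ordered pair of nodes has a register, and an atomic step accesses one register. Every node runs the following loop forever.
\begin{enumerate}
\item {\em Read phase:} read the input and all incoming registers, then apply~(\ref{eq:update}).
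\item {\em Write phase:} write $z_p$ to all outgoing registers.
\end{enumerate}
A run is {\em fair} if every node takes infinitely many steps. It is divided into {\em rounds}, the successive shortest segments in which every node performs a complete loop. In a {\em synchronous round}, all nodes perform their read phases and then all perform their write phases. In the {\em zero configuration}, all states and registers are zero and every node is about to read.

\begin{definition}
An algorithm has {\bf gain} at most $G$ if $\|O\|_\infty\le G$ throughout every run from the zero configuration with inputs in $[-1,1]$, for every $W$ in the class. Its {\bf error} $\varepsilon(\tau)$ is the supremum of $\|O-W^{-1}\vv\|_\infty$ after $\tau$ synchronous rounds from the zero configuration, over all $W$ in the class and all constant inputs $\vv$ with $\|\vv\|_\infty\le1$.
\end{definition}

\begin{definition}
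Let $c_1\ge1$ and $0<c_2<1$. An algorithm is {\bf $(c_1,c_2)$-tracking} if the following holds for every $W$ in the class, every $\vv$ and every $\delta\ge0$. In each fair run from the zero configuration whose input vectors are within $\delta$ of $\vv$ in the maximum norm, at all times after $t\ge0$ rounds,
\[
 \|O-\uu\|_\infty\le c_1\big(\delta+c_2^t\|\uu\|_\infty\big),\qquad \uu=W^{-1}\vv.
\]
\end{definition}

For $\theta<1$, the proof of Theorem~2 of~\cite{HBD} shows that the Jacobi iteration is $(1/(1-\theta),\theta)$-tracking, with $r=1$ and scalar states.

\begin{remark}
A self-stabilizing algorithm must work from every configuration. We test it only from the zero configuration, and $\varepsilon(\tau)$ measures its speed only in the synchronous run. Both choices strengthen the lower bound. The loop in~\cite{HBD} begins with the write phase, which changes nothing in the zero configuration.
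\end{remark}

\section{The Hard Systems}\label{sec:hard}

We build a system whose inverse contains a long product of orthogonal matrices, interleaved with unknown signs. Each factor is sparse and has absolute row sums close to one, which keeps the system almost diagonally dominant.

Fix $\theta>1$, and put $h=\lceil\pi/(4(\theta-1))\rceil$ and $\varphi=\pi/(4h)$. Then $\cos\varphi+\sin\varphi\le1+\varphi\le\theta$. Let $w=2^m$ with $m\ge1$. For $1\le b\le m$, let $R_b$ be the $w\times w$ matrix that rotates by the angle $\varphi$ each pair of coordinates whose binary labels differ only in bit $b$. The product $H=R_1^h\cdots R_m^h$ is the $m$th tensor power of the rotation by $\pi/4$. It is orthogonal, and its entries are $\pm w^{-1/2}$.

We use a standard maximal inequality. If $\E e^{\lambda X_i}\le e^{\lambda^2s^2/2}$ for all real $\lambda$ and all $i\le N$, then
\begin{equation}\label{eq:max}
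 \E\max_{i\le N}|X_i|\le s\sqrt{2\ln(2N)}.
\end{equation}
By Hoeffding's lemma, the hypothesis holds for a centered sum of independent variables with ranges of lengths $2b_i$, whenever $\sum b_i^2\le s^2$.

The next lemma is a form of an estimate of Rudelson and Vershynin~\cite{RV}. We include a version of their argument for completeness.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C$ such that, for every $m\ge1$, some diagonal sign matrix $\Lambda$ makes $U=H^T\Lambda H$ satisfy
\[
 \|U_{S,S}\|_2\le\mu\sqrt{|S|}\quad\text{for every set $S$ of indices, where }\mu=Cm^3/\sqrt w.
\]
In particular, $|U_{ij}|\le\sqrt2\,\mu$ for all $i,j$.
\end{lemma}
\begin{proof}
Choose the diagonal $\lambda$ of $\Lambda$ uniformly at random. Fix $s\le w$ and put $\rho=\sqrt{s/w}$. Let $Y$ be the set of vectors $Hx$, where $\|x\|_2\le1$ and $x$ has at most $s$ nonzero entries. Write $y^2$ for the entrywise square of $y$. As $U$ is symmetric,
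\[
 \Delta_s:=\max_{|S|\le s}\|U_{S,S}\|_2=\sup_{y\in Y}|\langle\lambda,y^2\rangle|.
\]
Each $y\in Y$ is a convex combination of the $2w$ vectors $\pm\sqrt s\,He_i$, whose entries are $\pm\rho$. Sample $2^j$ of them independently according to this combination. By~(\ref{eq:max}), for some outcome their average is within $\rho_j/2$ of $y$ in the maximum norm, where $\rho_j=2\rho\sqrt{2^{1-j}\ln(2w)}$. There are at most $(2w)^{2^j}$ possible averages. Hence $Y$ has a subset of at most this size that contains, for each $y\in Y$, a point $y_{(j)}$ with $\|y-y_{(j)}\|_\infty\le\rho_j$. The same inequality holds for $j=-1$ with $y_{(-1)}=0$. Write
\[
 y^2=\sum_{j=0}^m\big(y_{(j)}^2-y_{(j-1)}^2\big)+\big(y^2-y_{(m)}^2\big).
\]
The $j$th summand has Euclidean norm at most $4\rho_{j-1}$ and takes at most $(2w)^{2^{j+1}}$ values. By~(\ref{eq:max}) it contributes $O(\rho m)$ to $\E\Delta_s$. The last term has $\ell_1$ norm at most $2\sqrt w\,\rho_m=O(\rho\sqrt m)$. Thus $\E\Delta_s=O(m^2\sqrt{s/w})$.

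The sum of $\Delta_s\sqrt{w/s}$ over $s=1,2,4,\dots,w$ therefore has expectation $O(m^3)$. Fix $\lambda$ for which this sum is at most its expectation, and round $|S|$ up to a power of two. \qed
\end{proof}

Fix this $U$ and an integer $k\ge2$. The {\em variables} are $kw$ signs $\sigma_{\ell,i}\in\{-1,1\}$, arranged in groups $\ell=1,\dots,k$. Let $D_\ell=\mathrm{diag}(\sigma_{\ell,1},\dots,\sigma_{\ell,w})$. Expanding each copy of $U$ gives
\[
 D_kU\cdots D_1U=Q_L\cdots Q_1,\qquad L=k(2hm+2),
\]
where each $Q_j$ is one of $R_b$, $R_b^T$, $\Lambda$ or $D_\ell$. Let $\psi=\psi(\sigma)$ be the first row of this product. It is a unit vector.

Let $0<\beta<1$ and $n\ge(L+1)w$. Define a matrix $M$ on vectors with layers $x_0,\dots,x_L\in\mathbb R^w$ by
\[
 (Mx)_0=x_0,\qquad (Mx)_j=x_j-\beta Q_jx_{j-1}\quad(1\le j\le L).
\]
Let $W_\sigma$ be $(1-\beta)^{-2}M^TM$, padded to order $n$ by an identity block. Number the coordinates so that layer $0$ is $\{1,\dots,w\}$, and let $o$ be the first coordinate of layer $L$.

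\begin{lemma}\label{lem:family}
Put $K=\big(\frac{1+\beta}{1-\beta}\big)^2$ and $\alpha=(1-\beta)^2\beta^L$. Then $W_\sigma\in\WW(n,\theta,K)$ for every $\sigma$. Each row of $W_\sigma$ depends on at most one variable, and $(W_\sigma^{-1})_{oj}=\alpha\psi_j$ for $1\le j\le w$.
\end{lemma}
\begin{proof}
Since $\|M-\Id\|_2=\beta$, the singular values of $M$ lie in $[1-\beta,1+\beta]$. This gives the eigenvalue bounds.

The matrix $M^TM$ is block tridiagonal. Its diagonal blocks are $(1+\beta^2)\Id$, except for the last, which is $\Id$. Its blocks $(j,j-1)$ and $(j-1,j)$ are $-\beta Q_j$ and $-\beta Q_j^T$. Every row and column of $Q_j$ has at most two nonzero entries, of total absolute value at most $\theta$. So each row of $M^TM$ has at most five nonzero entries. Its absolute off-diagonal sum is at most $2\beta\theta\le(1+\beta^2)\theta$, and at most $\beta\theta$ in the last layer. No two consecutive factors are of the form $D_\ell$, so a row involves at most one variable.

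If $\vv$ is supported on layer $0$, then $M^T\vv=\vv$, and hence $(M^TM)^{-1}\vv=M^{-1}\vv$. Layer $L$ of this vector is $\beta^LQ_L\cdots Q_1\vv_0$. \qed
\end{proof}

\section{Analysis of Linear Algorithms}\label{sec:analysis}

Fix a linear algorithm with view $r$ and an integer $\tau\ge1$, and put $T=r\tau$. From now on, expectations are over uniformly random $\sigma$. A node {\em sees} a variable if a row in its view depends on that variable. By Lemma~\ref{lem:family}, a node sees at most $r$ variables.

A {\em walk} of length $t$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_t)$ of nodes, with repetitions allowed. Its {\em weight} $\wt(\gamma)$ is the first coordinate of
\begin{equation}\label{eq:walk}
 B_{\gamma_t\gamma_{t-1}}\cdots B_{\gamma_1\gamma_0}a_{\gamma_0}.
\end{equation}
Unrolling~(\ref{eq:update}) shows that after $\tau$ synchronous rounds with constant input $\vv$, the output of $p_o$ is $\sum_jF_j\vv_j$. Here $F_j$ is the total weight of the walks of length less than $\tau$ from $p_j$ to $p_o$. The weight of such a walk depends only on the at most $T$ variables seen along it.

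A {\em transversal} $P$ is a set consisting of one variable $P_\ell$ from each group $\ell$. Let $\sigma_P$ be the product of these variables. Multiplying out the definition of $\psi$ gives
\begin{equation}\label{eq:psi}
 \psi_j=\sum_P\widehat\psi_j(P)\sigma_P,\qquad|\widehat\psi_j(P)|\le(\sqrt2\,\mu)^k,
\end{equation}
since each coefficient is zero or a product of $k$ entries of $U$. We study the correlation
\[
 \Gamma=\E\sum_{j=1}^wF_j\psi_j.
\]
A small error forces $\Gamma$ to be close to $\alpha$, whereas a small gain will force it to be much smaller.

\begin{lemma}\label{lem:corr}
We have $\varepsilon(\tau)\ge(\alpha-\Gamma)/\big(2\mu\sqrt{\ln(2w)}\big)$. If $k>T$, then $\Gamma=0$.
\end{lemma}
\begin{proof}
Choosing the signs of $\vv$ on layer $0$ gives $\sum_{j\le w}|\alpha\psi_j-F_j|\le\varepsilon(\tau)$ for every $\sigma$. As $\psi$ is a unit vector,
\[
 \alpha-\Gamma=\E\sum_{j\le w}(\alpha\psi_j-F_j)\psi_j\le\varepsilon(\tau)\,\E\|\psi\|_\infty.
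\]
Now $\psi_j=\sum_iy_i\sigma_{1,i}U_{ij}$, where the unit vector $y$ does not depend on group $1$. Condition on $y$. Since $\sum_iy_i^2U_{ij}^2\le2\mu^2$, inequality~(\ref{eq:max}) gives $\E\|\psi\|_\infty\le2\mu\sqrt{\ln(2w)}$.

If some variable of $P$ is not seen along $\gamma$, then $\E[\wt(\gamma)\sigma_P]=0$. When $k>T$, this applies to every term of $\Gamma$. \qed
\end{proof}

We turn to the power of the scheduler. In the next three lemmas $W$ is fixed. Let $B$ be the block matrix $(B_{pq})$, acting on global state vectors $(z_p)$. Let $\Pi_X$ be the projection onto the blocks of a set $X$ of nodes, and write $\Pi_p=\Pi_{\{p\}}$.

An {\em $X$-schedule} is a finite sequence of complete phases of nodes in $X$, in which every loop that is begun is also finished. Its {\em responses} are the state vectors that it produces from the zero configuration with inputs in $[-1,1]$. Let $\RR(X)$ be the closed convex hull of the responses of all $X$-schedules. This set is symmetric about zero, and its elements are supported on $X$. If the gain is at most $G$, all their output coordinates lie in $[-G,G]$. Other coordinates may be unbounded.

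Suppose that the nodes of $X$ are between loops, with state vector $\xi$ and with registers that agree with their states. Suppose also that all registers written by other nodes hold zero. By linearity, an $X$-schedule $S$ then changes the state on $X$ by
\begin{equation}\label{eq:affine}
 \xi\longmapsto A_S\xi+\eta.
\end{equation}
Here $A_S$ is a linear map, and $\eta$ is the response to the inputs used. Concatenating schedules shows that $A_S\xi\pm\eta\in\RR(X)$ whenever $\xi\in\RR(X)$.

The scheduler will need to erase the state on $X$ while all other nodes stand still. The algorithm promises nothing about convergence in such runs, but erasing is possible on average.

\begin{lemma}\label{lem:erase}
There is a convex combination $A$ of the maps $A_S$ such that $f(A^t\xi)\to0$ as $t\to\infty$, for every $\xi\in\RR(X)$ and every linear functional $f$ that is bounded on $\RR(X)$.
\end{lemma}
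\begin{proof}
Choose responses $\eta_1,\dots,\eta_d$, of schedules $S_1,\dots,S_d$, that span the linear hull of $\RR(X)$. Put $A=\frac1d\sum_iA_{S_i}$. Consider the finite-dimensional space of functionals on this hull that are bounded on $\RR(X)$. Both $\|f\|=\sup_{\xi\in\RR(X)}|f(\xi)|$ and $\frac1d\sum_i|f(\eta_i)|$ are norms on it. So the second is at least $\lambda\|f\|$, for some $\lambda\in(0,1]$.

Since $A_{S_i}\xi\pm\eta_i\in\RR(X)$, we have $\|f\circ A_{S_i}\|+|f(\eta_i)|\le\|f\|$. Averaging over $i$ gives $\|f\circ A\|\le(1-\lambda)\|f\|$. Iterating proves the lemma. \qed
\end{proof}

With this tool, the scheduler can show each of several nodes a different state of $X$, and publish all their updates together.

\begin{lemma}\label{lem:hold}
Let $X$ and $Y$ be disjoint sets of nodes, and let $\xi_p\in\RR(X)$ for each $p\in Y$. Then $\sum_{p\in Y}\Pi_pB\xi_p\in\RR(X\cup Y)$.
\end{lemma}
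\begin{proof}
Write $Y=\{q_1,\dots,q_N\}$. Consider an $X$-schedule into which one read phase of each of $q_1,\dots,q_i$ has been inserted. Let $\HH_i$ be the closed convex hull of the state vectors that such sequences produce from the zero configuration, with inputs in $[-1,1]$. No node outside $X$ has written, so~(\ref{eq:affine}) applies to any further $X$-schedule.

Write an element of $\HH_i$ as $g+\xi$, with $g$ supported on $Y$ and $\xi$ on $X$. The following facts hold for the generating vectors, and pass to closed convex hulls.
\begin{enumerate}
\item[(a)] $\HH_i$ is symmetric and contains $\RR(X)$. For the latter, let $q_1,\dots,q_i$ read first, with input zero.
\item[(b)] If $g+\xi\in\HH_i$, then $g+A_S\xi+\eta\in\HH_i$ for every $X$-schedule $S$ and each of its responses $\eta$, including $\eta=0$.
\item[(c)] If $g+\xi\in\HH_{i-1}$, then $g+\Pi_{q_i}B\xi+\xi\in\HH_i$. Here $q_i$ reads last, with input zero.
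\item[(d)] $\HH_N\subseteq\RR(X\cup Y)$. Here all nodes of $Y$ perform their pending writes.
\end{enumerate}

Put $g_i=\sum_{j\le i}\Pi_{q_j}B\xi_{q_j}$. We prove by induction that $g_i\in\HH_i$, starting from $g_0=0$. Suppose that $g_{i-1}\in\HH_{i-1}$. By~(b), $g_{i-1}+\eta\in\HH_{i-1}$ for every response $\eta$, and therefore $g_{i-1}+\xi_{q_i}\in\HH_{i-1}$. By~(c), $g_i+\xi_{q_i}\in\HH_i$. By~(b) and convexity, $g_i+A^t\xi_{q_i}\in\HH_i$ for all $t$, with $A$ from Lemma~\ref{lem:erase}.

Let $f$ be any linear functional with $|f|\le1$ on $\HH_i$. By~(a) it is bounded on $\RR(X)$, so letting $t\to\infty$ gives $|f(g_i)|\le1$. As $\HH_i$ is closed, convex and symmetric, the separating hyperplane theorem gives $g_i\in\HH_i$. Finally, apply~(d). \qed
\end{proof}

\begin{definition}
Let $X_0\subseteq\dots\subseteq X_t$ be sets of nodes. Let $J\subseteq\{1,\dots,t\}$ contain every $s$ with $X_s\ne X_{s-1}$. A walk of length $t$ is {\bf admissible} if $\gamma_s\in X_s$ for all $s$, and $\gamma_s\notin X_{s-1}$ for all $s\in J$. Its {\bf signature} is $(\gamma_s)_{s\in\{0\}\cup J}$.
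\end{definition}

\begin{lemma}\label{lem:separate}
Suppose that the gain is at most $G$. If $\chi(\gamma)\in[-1,1]$ depends only on the signature of $\gamma$, then $|\sum_\gamma\chi(\gamma)\wt(\gamma)|\le G$, where the sum is over the admissible walks that end at $p_o$.
\end{lemma}
\begin{proof}
Regard~(\ref{eq:walk}) as a global state vector supported on $\gamma_t$. Multiply it by $\chi(\gamma)$, and let $\zeta$ be the sum over all admissible walks. The sum in the lemma is the output coordinate of $p_o$ in $\zeta$. It is therefore enough to prove that $\zeta\in\RR(X_t)$, which we do by induction on $t$.

For $t=0$, run one synchronous round of the nodes in $X_0$, with inputs $\chi(p)$. If $t\ge1$ and $t\notin J$, then $\zeta=\Pi_{X_t}B\zeta'$, where $\zeta'$ is the corresponding sum for length $t-1$. By induction $\zeta'\in\RR(X_{t-1})=\RR(X_t)$. One synchronous round of $X_t$ with input zero maps $\zeta'$ to $\zeta$.

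If $t\in J$, then $\zeta=\sum_{p\in X_t\setminus X_{t-1}}\Pi_pB\xi_p$. Here $\xi_p$ is the sum for length $t-1$ obtained by fixing the last argument of $\chi$ to be $p$. By induction $\xi_p\in\RR(X_{t-1})$, and Lemma~\ref{lem:hold} applies. \qed
\end{proof}

The lemma controls only the walks that avoid each held node until its release. We will hold a random set of nodes, and extrapolate to the case in which this set is very sparse. We use Markov's inequality~\cite{BE}: a real polynomial $\Phi$ of degree at most $T$ satisfies $\max_{[0,1]}|\Phi'|\le2T^2\max_{[0,1]}|\Phi|$.

\begin{lemma}\label{lem:fourier}
If the gain is at most $G$, then
\[
 \sum_{j=1}^w\sum_P\big|\E[F_j\sigma_P]\big|\le GT\,\frac{(2T^3)^k}{k!}.
\]
\end{lemma}
\begin{proof}
Let $b(p_j,P)\in\{-1,1\}$ be the sign of $\E[F_j\sigma_P]$, chosen arbitrarily if this is zero. The left side equals
\begin{equation}\label{eq:pairs}
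 \sum_{(\gamma,P)}b(\gamma_0,P)\,\E[\wt(\gamma)\sigma_P].
\end{equation}
Here $\gamma$ has length less than $\tau$, starts in $\{p_1,\dots,p_w\}$ and ends at $p_o$. We may keep only the pairs in which every variable of $P$ is seen along $\gamma$.

The {\em pattern} of such a pair is $(t;t_1,\dots,t_k)$, where $t$ is the length of $\gamma$ and $t_\ell$ is the first time at which it sees $P_\ell$. There are at most $\tau^{k+1}$ patterns. Fix one. For a walk $\gamma$ of length $t$, let $N(\gamma)$ consist of the variables of each group $\ell$ that are seen before time $t_\ell$. If $(\gamma,P)$ has the fixed pattern, then $N(\gamma)$ is disjoint from $P$, and $k+|N(\gamma)|\le T$.

Given a set $Z$ of variables, say that a pair {\em survives} if it has the fixed pattern, $P\subseteq Z$, and $Z\cap N(\gamma)=\emptyset$. Put
\[
 X_s=\{p:\ p\text{ sees no variable of $Z$ in a group $\ell$ with }t_\ell>s\}
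\]
and $J=\{t_1,\dots,t_k\}\setminus\{0\}$. These sets increase with $s$, and change only at times in $J$. We claim that a pair with $\gamma$ of length $t$ survives if and only if
\begin{equation}\label{eq:survive}
 \gamma\text{ is admissible},\qquad P\subseteq Z,\qquad \gamma_{t_\ell}\text{ sees }P_\ell\text{ for all }\ell.
\end{equation}
Indeed, $Z\cap N(\gamma)=\emptyset$ says exactly that $\gamma_s\in X_s$ for all $s$. In a surviving pair, $\gamma_{t_\ell}$ sees $P_\ell\in Z$, so it lies outside $X_{t_\ell-1}$ when $t_\ell\ge1$. Conversely, under~(\ref{eq:survive}) the variable $P_\ell\in Z$ cannot be seen before time $t_\ell$, so the pair has the fixed pattern.

The last two conditions in~(\ref{eq:survive}) involve $\gamma$ only through its signature, and they allow at most $r^k$ transversals. Fix $\sigma$, and let $\chi(\gamma)$ be $r^{-k}$ times the sum of $b(\gamma_0,P)\sigma_P$ over these transversals. Put $\chi(\gamma)=0$ if $\gamma_0\notin\{p_1,\dots,p_w\}$. Lemma~\ref{lem:separate}, applied to $W_\sigma$, gives
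\[
 \Big|\sum_{(\gamma,P)\text{ survives}}b(\gamma_0,P)\,\wt(\gamma)\sigma_P\Big|\le r^kG
 \qquad\text{for all $\sigma$ and $Z$}.
\]

Now put each variable in $Z$ independently with probability $x$, and average over $Z$ and $\sigma$. We find that
\[
 \Phi(x)=\sum_{(\gamma,P)\text{ with the pattern}}b(\gamma_0,P)\,\E[\wt(\gamma)\sigma_P]\;x^k(1-x)^{|N(\gamma)|}
\]
satisfies $|\Phi|\le r^kG$ on $[0,1]$. This polynomial has degree at most $T$. The contribution of the pattern to~(\ref{eq:pairs}) is its coefficient of $x^k$, namely $\Phi^{(k)}(0)/k!$. Applying Markov's inequality $k$ times bounds this by $r^kG(2T^2)^k/k!$. Sum over the patterns, and use $\tau^{k+1}r^k\le T^{k+1}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\theta>1$ and $0<c<1/6$ there are constants $K$ and $n_0$ with the following property. Let $n\ge n_0$ and $G\ge1$. Every linear algorithm with view $r$ for $\WW(n,\theta,K)$ that has gain at most $G$ over read/write registers satisfies
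\[
 \varepsilon(\tau)\ge\frac{\sqrt n}{(nG)^c}\qquad\text{for all }\tau\ge1\text{ with }r\tau\le n^{1/6-c}.
\]
\end{theorem}
\begin{proof}
Take $\beta=2^{-c^2/(56h)}$, and let $K$ be as in Lemma~\ref{lem:family}. All estimates below hold once $n$ is large in terms of $\theta$ and $c$ alone. Put
\[
 k^*=\Big\lceil\frac6c\log_n(nG)\Big\rceil\le\frac7c\log_n(nG),\qquad k=\min\{k^*,T+1\}.
\]
Then $2\le k\le2n^{1-c}$. Let $w$ be the largest power of two not exceeding $n/(5hk\log n)$. We have $w\ge2$ and $L\le4hk\log n$, so $(L+1)w\le n$. Moreover,
\begin{equation}\label{eq:params}
 \mu\le(\log n)^4\sqrt{k/n},\qquad\alpha\ge(1-\beta)^2n^{-c^2k/14}.
\end{equation}

By~(\ref{eq:psi}), Lemma~\ref{lem:fourier} and $k!\ge(k/e)^k$, we have $\Gamma\le GT(8T^3\mu/k)^k$. Since $T^3\le n^{1/2-3c}$, the quantity in parentheses is at most $8(\log n)^4n^{-3c}$. Hence
\begin{equation}\label{eq:gamma}
 \Gamma\le nG\cdot n^{-ck/3}.
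\end{equation}

We deduce that $\Gamma\le\alpha/2$. If $k=T+1$, then $\Gamma=0$ by Lemma~\ref{lem:corr}. Otherwise $k=k^*$, so $nG\le n^{ck/6}$ and $ck\ge6$. By~(\ref{eq:params}) and~(\ref{eq:gamma}),
\[
 \Gamma/\alpha\le(1-\beta)^{-2}n^{-ck/12}\le(1-\beta)^{-2}n^{-1/2}\le1/2.
\]

In both cases $k\le k^*$, so $n^{c^2k/14}\le(nG)^{c/2}$. Lemma~\ref{lem:corr} and~(\ref{eq:params}) now give
\[
 \varepsilon(\tau)\ge\frac{\alpha}{4\mu\sqrt{\ln(2w)}}
 \ge\frac{(1-\beta)^2}{4\sqrt k\,(\log n)^5}\cdot\frac{\sqrt n}{(nG)^{c/2}}.
\]
As $k\le(7/c)\log(nG)$, the first factor on the right is at least $(nG)^{-c/2}$ for large $n$, uniformly in $G\ge1$. \qed
\end{proof}

The algorithm that always outputs zero has error at most $\sqrt n$. Given any polynomial bound on the gain, we may choose $c$ so small that $(nG)^c\le n^{0.01}$. For the corresponding $K$, an algorithm with view $1$ then improves on that trivial bound by a factor of at most $n^{0.01}$ in its first $n^{1/6-c}$ rounds.

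\begin{corollary}\label{cor:tracking}
Let $\theta,c,K,n$ be as in Theorem~\ref{thm:main}. Every $(c_1,c_2)$-tracking linear algorithm with view $r$ for $\WW(n,\theta,K)$ satisfies
\[
 \frac{\ln(nc_1)}{1-c_2}\ge\frac12\Big\lfloor\frac{n^{1/6-c}}r\Big\rfloor.
\]
\end{corollary}
\begin{proof}
Every finite run extends to a fair one. Taking $\vv=0$ and $\delta=1$ therefore bounds the gain by $c_1$. Taking $\delta=0$ gives $\varepsilon(\tau)\le c_1c_2^\tau\sqrt n$. Let $\tau=\lfloor n^{1/6-c}/r\rfloor$, which we may assume to be positive. By Theorem~\ref{thm:main},
\[
 e^{-(1-c_2)\tau}\ge c_2^\tau\ge c_1^{-1}(nc_1)^{-c}\ge(nc_1)^{-2}.
\]
Taking logarithms completes the proof. \qed
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Two elementary algorithms with view $1$ mark the limits of Theorem~\ref{thm:main}. Both implement Richardson's step
\begin{equation}\label{eq:rich}
 x\longmapsto(\Id-W/K)x+\vv/K,
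\end{equation}
which contracts Euclidean distances by a factor of at most $1-1/K$. If $\|\vv\|_\infty\le1$, it preserves the bound $\|x\|_2\le\sqrt n$.

The first algorithm stores the history of the iteration, in the manner of Awerbuch and Varghese~\cite{AV}. Node $p_i$ holds coordinate $i$ of the vectors $x^1,\dots,x^\tau$, and outputs $x_i^\tau$. In each update it recomputes every $x_i^s$ by~(\ref{eq:rich}), from its current input and its copies of $x^{s-1}$, where $x^0=0$.

\begin{proposition}\label{prop:history}
The history algorithm has $\varepsilon(\tau)\le\sqrt n(1-1/K)^\tau$. With constant input, it reaches the same output after $\tau$ rounds of any fair run, from any configuration. In synchronous runs from the zero configuration with changing inputs in $[-1,1]$, its outputs are bounded by $\sqrt n$. If $\theta\le1$, its gain is at most $\tau/K$.
\end{proposition}
\begin{proof}
With constant input, induction on $s$ shows that after $s$ rounds all states and registers hold the $s$th Richardson iterate as $x^s$. This gives the first two claims. In a synchronous run, $x^\tau$ arises from zero by steps~(\ref{eq:rich}) with varying $\vv$, which gives the third. If $\theta\le1$, the absolute row sums of $\Id-W/K$ are at most $1$. Then every copy of $x_i^s$ stays in $[-s/K,s/K]$, under any schedule. \qed
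\end{proof}

Thus $O(K\log n)$ rounds give any fixed inverse-polynomial accuracy, and for $\theta\le1$ they do so with gain $O(\log n)$. The assumption $\theta>1$ in Theorem~\ref{thm:main} cannot be weakened.

The second algorithm is sequential. The nodes form a directed ring, and each state is a pair $(x,y)\in\mathbb R^n\times\mathbb R^n$. In an update, $p_i$ copies the pair of its predecessor. If $i=1$, it then sets $x:=y$. Finally it sets $y_i:=x_i+(I_{p_i}-(Wx)_i)/K$. Its output is $x_i$.

\begin{proposition}\label{prop:ring}
For every $\theta$, the ring algorithm has gain at most $\sqrt n$, and $\varepsilon(\tau)\le2\sqrt n(1-1/K)^{\lfloor\tau/n\rfloor-1}$ for $\tau\ge n$.
\end{proposition}
\begin{proof}
Every state arises from a zero pair by a single chain of updates around the ring. Along this chain, $x$ changes only at $p_1$, and each change is a step~(\ref{eq:rich}) with $\|\vv\|_\infty\le1$. For the first change, the inputs of the nodes not yet visited count as zero. So $\|x\|_2\le\sqrt n$ always.

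After $\tau$ synchronous rounds the chain has visited $p_1$ at least $\lfloor\tau/n\rfloor$ times. With constant input, each visit after the first is an exact Richardson step. The Euclidean error before these steps is at most $2\sqrt n$. \qed
\end{proof}

\section{Extension to the Message-Passing Model}\label{sec:mp}

Suppose now that all nodes update at every tick of a common clock. Each link $(q,p)$ is reliable and has a fixed integer latency $\delta_{qp}\ge1$, which the algorithm does not know. Starting from $z(t)=0$ for $t\le0$,
\[
 z_p(t)=B_{pp}z_p(t-1)+\sum_{q\ne p}B_{pq}z_q(t-\delta_{qp})+a_pI_p(t).
\]
These runs are a small subset of those allowed by total asynchrony~\cite{BT}. The algorithm has {\em latency gain} at most $G$ if inputs in $[-1,1]$ always give $\|O\|_\infty\le G$, for all $W$ in the class and all choices of latencies that are within a factor of two of each other. The error $\varepsilon(\tau)$ is as before, and corresponds to unit latencies.

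Number the links $1,\dots,E$. For $\nu\in\mathbb Z_{\ge0}^E$, put $|\nu|=\sum_e\nu_e$. Let $g(\nu,s)$ be the total weight of the walks to $p_o$ that cross each link $e$ exactly $\nu_e$ times and stay in place exactly $s$ times. Put $g(\nu,s)=0$ for $s<0$. These walks all visit the same set of at most $|\nu|+1$ nodes. By counting arrivals and departures, they also start at the same node.

\begin{lemma}\label{lem:latency}
If the latency gain is at most $G$, then $\sum_{|\nu|<\tau}\sum_{s\ge0}|g(\nu,s)|\le G$ for every $W$ in the class.
\end{lemma}
\begin{proof}
Put $b=\tau+1$ and $\omega_e=b^{E+1}+b^e$. For $|\nu|<\tau$, the digits of $\langle\nu,\omega\rangle$ in base $b$ determine $\nu$. Also $\langle\nu,\omega\rangle<\tau b^{E+1}\le\langle\nu',\omega\rangle$ whenever $|\nu'|\ge\tau$. Order the vectors with $|\nu|<\tau$ by the value of $\langle\nu,\omega\rangle$.

Give link $e$ the latency $N\omega_e$, for a positive integer $N$. If all inputs equal a common signal $\iota(t)$, the output of $p_o$ at time $t$ is $\sum_{i=0}^{t-1}\kappa_N(i)\iota(t-i)$, where
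\[
 \kappa_N(i)=\sum_\nu g\big(\nu,\,i-N\langle\nu,\omega\rangle\big).
\]
Choosing the signs of the signal gives $\sum_i|\kappa_N(i)|\le G$. For fixed $(\nu,s)$ with $|\nu|<\tau$, and for $N>s$,
\[
 \kappa_N\big(N\langle\nu,\omega\rangle+s\big)=g(\nu,s)+\sum_{\nu'\text{ before }\nu}g\big(\nu',\,N\langle\nu-\nu',\omega\rangle+s\big).
\]
Suppose inductively that $g(\nu',s')\to0$ as $s'\to\infty$, for each $\nu'$ before $\nu$. Then the left side tends to $g(\nu,s)$ as $N\to\infty$. Hence every finite sum $\sum_s|g(\nu,s)|$ is at most $G$. In particular $g(\nu,s)\to0$, which continues the induction.

Finally, take any finite set of pairs $(\nu,s)$ with $|\nu|<\tau$. Their times $N\langle\nu,\omega\rangle+s$ are distinct for large $N$. Letting $N\to\infty$ bounds the sum of their $|g(\nu,s)|$ by $G$. \qed
\end{proof}

\begin{theorem}\label{thm:mp}
For every $\theta>1$ and $0<c<1$ there are constants $K$ and $n_0$ with the following property. Let $n\ge n_0$ and $G\ge1$. Every linear algorithm with view $r$ for $\WW(n,\theta,K)$ that has latency gain at most $G$ satisfies
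\[
 \varepsilon(\tau)\ge\frac{\sqrt n}{(nG)^c}\qquad\text{for all }\tau\ge1\text{ with }r\tau\le n^{1-c}.
\]
\end{theorem}
\begin{proof}
Choose $\beta,K,k,w$ as in the proof of Theorem~\ref{thm:main}. Apart from the derivation of~(\ref{eq:gamma}), that proof needs only $c<1$ and $T\le n^{1-c}$. So it suffices to establish~(\ref{eq:gamma}).

Let $S$ be a set of at most $T$ variables. Let $S_\ell$ be the set of its indices in group $\ell$, and let $C_\ell$ be the coordinate projection onto $S_\ell$. Averaging over the other variables replaces each $D_\ell$ by $D_\ell C_\ell$. So $\E[\psi\mid\sigma_S]$ is the first row of $D_kC_kU\cdots D_1C_1U$. By Lemma~\ref{lem:flat} and the inequality of arithmetic and geometric means, its Euclidean norm is at most
\[
 \prod_{\ell=2}^k\|C_\ell UC_{\ell-1}\|_2
 \le\prod_{\ell=2}^k\mu\sqrt{|S_\ell|+|S_{\ell-1}|}
 \le\Big(\mu\sqrt{\tfrac{2T}{k-1}}\Big)^{k-1}.
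\]
By~(\ref{eq:params}), the base of this power is at most $2(\log n)^4n^{-c/2}\le n^{-c/3}$.

Now $F_j$ is the sum of the terms $g(\nu,s)$ with $|\nu|+s<\tau$ whose walks start at $p_j$. Each term depends on a fixed set of at most $T$ variables. Conditioning on this set gives
\[
 \big|\E[g(\nu,s)\psi_j]\big|\le n^{-c(k-1)/3}\,\E|g(\nu,s)|.
\]
Sum over the terms and over $j$, and apply Lemma~\ref{lem:latency}. This gives $\Gamma\le Gn^{-c(k-1)/3}$, which implies~(\ref{eq:gamma}). \qed
\end{proof}

The gain bounds in Propositions~\ref{prop:history} and~\ref{prop:ring} use only that each value read is an earlier state of its sender. They therefore hold in this model too. The ring has latency gain at most $\sqrt n$ and reaches error $1/n$ in $O(Kn\log n)$ rounds, so the exponent $1-c$ cannot be replaced by any exponent above $1$.

\section{Discussion}\label{sec:discussion}

For linear iterations with local coefficients, the dominance assumption of~\cite{HBD} cannot be relaxed by any constant factor, over all bounded condition numbers, without losing either speed or robustness to noise. This is a worst-case statement about a class of matrices, and particular matrices may be easy. For $\theta\le2$, our proof uses $K=O((\theta-1)^{-2}c^{-4})$. We have not determined the right exponent for registers, which our results place between $1/6$ and $1$.

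The lower bounds do not cover nodes that branch on the values they read, as they do in a self-stabilizing synchronizer~\cite{Sync}. Nor do they cover coefficients that depend on timers~\cite{CC}, or on all of $W$, as with the precomputed inverse discussed in~\cite{HBD}. They show that some step outside the model is needed. More memory, larger messages and more links do not suffice.

\subsection{Relation to Smooth and Randomized Iterations}

Replace~(\ref{eq:update}) by a map that is determined by the rows in the node's view, sends zero to zero, and is differentiable there. Suppose that for all small $\delta$, inputs bounded by $\delta$ give outputs bounded by $G\delta$, and constant such inputs give error at most $\varepsilon\delta$ after $\tau$ synchronous rounds. Apply the chain rule along each finite run. The derivatives at zero then form a linear algorithm with gain at most $G$ and $\varepsilon(\tau)\le\varepsilon$. So both theorems extend to these smooth iterations.

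Similarly, suppose that the coefficients in~(\ref{eq:update}) are drawn independently at each update, from integrable distributions determined by the node's view. For a fixed schedule and fixed inputs, the expected states follow the linear algorithm with the mean coefficients. Both theorems therefore hold when gain and error are measured in expectation, even against a scheduler that does not see the random choices.

\subsection{Relation to Query Complexity}\label{sec:query}

The product $D_kU\cdots D_1U$ comes from the $k$-fold Forrelation problem of Aaronson and Ambainis~\cite{AA}. Tal~\cite{Tal} studied it for random orthogonal $U$, and obtained lower bounds by comparing its Fourier coefficients with those of decision trees. Encoding a circuit in a geometrically damped linear system is due to Harrow, Hassidim and Lloyd~\cite{HHL}. Andoni, Krauthgamer and Pogrow~\cite{AKP} proved polynomial query lower bounds for sparse, well-conditioned positive definite systems. Averaging to a univariate polynomial and applying Markov's inequality follows Nisan and Szegedy~\cite{NS}.

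Query lower bounds alone say nothing about our setting, since the network as a whole uses every row of $W$ in every round. The new ingredients are Lemmas~\ref{lem:erase}--\ref{lem:latency}. They show that robustness to changing inputs under asynchrony limits the cancellation among the short walks of an algorithm, and hence limits its Fourier coefficients.

\end{document}
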